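# Sharp Stability Thresholds for Iterated Linear Denoising Autoencoders, and the Effect of a Skip Connection

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained denoisers are often applied to their own output, yet the finite-sample theory of linear denoising autoencoders (DAEs) describes a single pass. We ask when the two-layer linear DAEs of Ham, Fleissner and Ghoshdastidar can be iterated without diverging. For the model without a skip connection we find a sharp phase transition. If the bottleneck is at least as wide as the data rank, the iteration diverges exactly when the ratio of dimension to sample size lies between $1/(1+\mathrm{SNR})$ and $1+\mathrm{SNR}$. This holds for all deterministic data of bounded operator norm, whatever their rank or spectrum. For narrower bottlenecks in the overparameterized regime, we locate the threshold of each critical point and, for low-rank data, compute the rate of divergence. We then show that on low-rank data a skip connection removes this instability, even at widths where it reduces the variance only by a constant factor. The thresholds follow from a new theorem on the spectral radius of $(H+N)^\dagger H$, with $H$ deterministic and $N$ Gaussian.

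## 1 Introduction

A denoiser is frequently one step of a longer computation. It is alternated with fresh noise to generate samples [2], inserted into iterative reconstruction methods [19], or iterated to retrieve stored patterns [17]. In such uses a small one-pass error is not enough, because errors can compound.

For linear DAEs the one-pass error is well understood. Sonthalia and Nadakuditi [21] computed it for rank-one data, Kausik et al. [12] for low-rank data, and Ghane et al. [9] for Gaussian data. Ham et al. [10] added a bottleneck and a skip connection and found all critical points in closed form. They concluded that the variance peaks where the dimension $d$ equals the sample size $n$, and that the skip connection lowers this peak.

Their model does not tie the encoder to the decoder. The learned map is therefore not symmetric, and its eigenvalues can be complex. Test error formulas do not locate these eigenvalues. The map minimizing the *expected* training loss is symmetric with spectrum in $[0,1)$, so it can always be iterated. *When is the same true of the map that is actually learned, and how does the answer depend on the bottleneck and the skip connection?*

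We are not aware of earlier work on this question. The closest result is due to Cohen [6], who describes the support of the limiting spectrum of $XY^\dagger$ when the pairs $(X_{ij},Y_{ij})$ are i.i.d. Gaussian. In our setting this corresponds to isotropic Gaussian data with no bottleneck and no skip connection. We treat deterministic data with an arbitrary bounded spectrum, and we control the spectral radius itself, which also requires excluding outliers. We make four contributions.

1. In Section 3.1, we determine the stability threshold of the critical points without a skip connection. For low-rank data, a critical point is stable exactly when $d-n$ exceeds the signal energy passing through the bottleneck, measured in units of the noise level. Below this threshold we compute the spectral radius.
2. When the bottleneck does not bind, we cover both $d\ge n$ and $d<n$. The unstable window depends on the data only through the total signal-to-noise ratio.
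3. In Section 3.2, we prove that the skip-connected model is stable on low-rank data throughout the range of $d$ studied in [10], for widths up to $(1-\varepsilon)n$.
4. In Section 4, we state the random matrix theorem behind the thresholds and explain why only the total energy matters.

## 2 Setting

We recall the trained networks of [10] and then define stability.

### 2.1 Training Setup

Let $X\in\mathbb R^{d\times n}$ be a deterministic data matrix of rank $r\geq1$, with singular value decomposition $X=\sum_{i\le r}\sigma_iu_iv_i^\top$. The noise matrix $A$ has independent $\mathcal N(0,\eta^2/d)$ entries. Put
$$Z=X+A,\qquad c=d/n,\qquad \alpha_i=\sigma_i/\eta,$$
with $\alpha_i=0$ for $i>r$. The two networks are $W_2W_1$ and $\mathbb I+W_2W_1$. Each is trained to map $Z$ to $X$ in squared error, with a vanishing penalty on $\|W_2W_1\|_F^2$.

For a matrix $Y$, let $P_I(Y)$ keep the singular components indexed by $I$, with singular values in decreasing order. For $d\ge n$, the ridgeless critical points found in [10, Section 2.3] are
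$$W_I=P_I(X)Z^\dagger,\qquad W^{\rm sc}_I=-P_I(A)Z^\dagger .\tag{1}$$
We write $k=|I|$. The global minimizer at width $k$ has $I=[k]=\{1,\dots,k\}$. If the width is at least $r$, the minimum-norm solution without a skip connection is $XZ^\dagger$, for any $d$ and $n$.

### 2.2 Stability Under Iteration

Let $\rho(M)$ denote the spectral radius. We call a denoiser $M$ *stable* if its powers converge, and *unstable* if $\rho(M)>1$. In the second case the test error after $s$ passes grows exponentially. Indeed, test noise of level $\eta_{\rm tst}$ alone contributes
$$\frac{\eta_{\rm tst}^2}{d}\|M^s\|_F^2\ \ge\ \frac{\eta_{\rm tst}^2}{d}\rho(M)^{2s}.$$

## 3 The Spectral Radius of Linear DAEs

We first treat the bottleneck and then add the skip connection. One assumption is in force throughout.

**Assumption 3.1** (Bounded Data). $\|X\|_2\le L\eta$ for a fixed $L$.

We also fix $\varepsilon\in(0,1)$. The constants $C,\delta>0$ depend only on $L$ and $\varepsilon$. "With high probability" means with probability tending to one, uniformly over all instances satisfying the hypotheses. The results of this section are proved in Appendix D.

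### 3.1 Effect of the Bottleneck on Stability

For $I\subseteq[r]$, let $t_I\geq 1$ be the unique positive solution of the first equation below, and define $\kappa_I$ by the second:
$$\frac1d\sum_{j=1}^d\frac{t}{1+t\,\alpha_j^2\,\mathbf 1_{j\notin I}}=1,\qquad\qquad \kappa_I=t_I\sum_{i\in I}\alpha_i^2 .\tag{2}$$

**Theorem 3.2** (Threshold for Each Critical Point). *Let $d\ge n$ and $r-k\le(1-\varepsilon)d$, and suppose $p:=d-n+k\to\infty$. With high probability:*

1. *if $d-n\ge\kappa_I+\varepsilon p$, then $\rho(W_I)\le1-\delta$;*
2. *if $d-n\le\kappa_I-\varepsilon p$, then $\rho(W_I)\ge1+\delta$.*

The rank condition is automatic when $p\ge\varepsilon d$, so full-rank data are included.

**Remark 3.3** (Low-Rank Data). If $r=o(d)$, then $t_I\to1$ and the threshold is $d-n=\sum_{i\in I}\alpha_i^2$. Each retained direction thus requires $\alpha_i^2$ excess dimensions. Among critical points of a given rank, the global minimizer is the first to lose stability. At higher rank, the factor $t_I$ accounts for the directions that the bottleneck discards.

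**Theorem 3.4** (Rate of Divergence). *Let $r=o(d)$, $k\to\infty$, and $\varepsilon k\le d-n\le\sum_{i\in I}\alpha_i^2-\varepsilon k$. Then $\rho(W_I)-\rho_*\to0$ in probability, where $\rho_*>1$ is the unique solution of*
$$\sum_{i\in I}\frac{\alpha_i^2}{\big(\rho_*+(\rho_*-1)\alpha_i^2\big)^2}=d-n .$$

If all retained $\alpha_i$ equal $\alpha$, this gives $\rho_*=\big(\alpha^2+\alpha\sqrt{k/(d-n)}\big)/(1+\alpha^2)$.

When the bottleneck does not bind, we can treat both sides of $c=1$. Define
$$\mathrm{SNR}=\frac{\|X\|_F^2}{\mathbb E\|A\|_F^2}=\frac{\|X\|_F^2}{n\eta^2}.$$

**Theorem 3.5** (The Unstable Window). *Let $X$ have any rank, let $\varepsilon\le c\le1/\varepsilon$, and let $n\to\infty$. With high probability:*

1. *if $\max(c,1/c)\ge1+\mathrm{SNR}+\varepsilon$, then $\rho(XZ^\dagger)\le1-\delta$;*
2. *if $\max(c,1/c)\le1+\mathrm{SNR}-\varepsilon$, then $\rho(XZ^\dagger)\ge1+\delta$.*

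**A Transition That the Test Error Misses.** For low-rank data, the variance term in [10, Section 3.1] and the quantity deciding stability are, respectively,
$$\frac{\eta_{\rm tst}^2}{d-n}\sum_{i\in I}\frac{\alpha_i^2}{1+\alpha_i^2}\qquad\text{and}\qquad\frac1{d-n}\sum_{i\in I}\alpha_i^2 .$$
The first is smooth where the second crosses one. The first also saturates as the signal grows, while the second does not. A stronger signal therefore *widens* the unstable range, because it moves the eigenvalues of the ideal denoiser towards $1$ and leaves less room for estimation error.

### 3.2 Adding the Skip Connection

The map $\mathbb I+W_I^{\rm sc}$ always fixes a subspace of dimension $d-k$. Its stability is decided by the other $k$ eigenvalues.

**Theorem 3.6** (Stability with a Skip Connection). *Let $d\ge n$, let all indices in $I$ be at most $(1-\varepsilon)n$, and suppose*
$$\frac{\sqrt{r(k+r)}}{n}\cdot\frac{d-n+r}{d-n+1}\longrightarrow0 .\tag{3}$$
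*With high probability, the other $k$ eigenvalues of $\mathbb I+W_I^{\rm sc}$ have modulus at most $1-\delta$, and its powers converge to a projection of rank $d-k$.*

Condition (3) holds whenever $r=o(n)$ and $d\ge n+r$, which is the regime of [10]. If $k$ and $r$ are $o(\sqrt n)$, it holds even at $d=n$.

**Comparing the Two Architectures.** Take $k=r\to\infty$ with $r=o(n)$, $d=n+r$, and $\alpha_i=2$ for $i\le r$. The global minimizer without a skip connection has spectral radius tending to $6/5$. The global minimizer with one is stable. It remains stable at width $(1-\varepsilon)n$, where the variance formulas of [10] give a peak reduced only by the constant factor $k/d$.

**Remark 3.7** (Some Restriction on the Width Is Necessary). For $I=[n]$ we have $(\mathbb I+W^{\rm sc}_I)A=AZ^\dagger X$. The skip-connected map then inherits every nonzero eigenvalue of $XZ^\dagger$, and hence its instability.

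## 4 Explaining the Threshold

Theorems 3.2, 3.4 and 3.5 reduce to one model. Let $p\ge k$, let $H\in\mathbb R^{p\times k}$ be deterministic, and let $N\in\mathbb R^{p\times k}$ have independent $\mathcal N(0,1/p)$ entries. Put
$$T=(H+N)^\dagger H,\qquad\mu=1-k/p .$$
Let $h_1,\dots,h_k$ be the squared singular values of $H$, and set $h_i=0$ for $k<i\le p$. Write $\langle\varphi(h)\rangle=p^{-1}\sum_{i\le p}\varphi(h_i)$. For $z\ge1$, define $\xi\ge0$ and $a(z)$ by
$$\Big\langle\frac{\xi}{1+\xi h}\Big\rangle=1-\frac1z,\qquad a(z)=\frac{\langle h(1+\xi h)^{-2}\rangle}{\langle(1+\xi h)^{-2}\rangle}.\tag{4}$$
The solution $\xi$ exists and is unique if $\mu>0$ or $z=1$. In particular, $a(1)=\|H\|_F^2/p$.

**Theorem 4.1** (Spectral Radius of the Reduced Model). *Let $\|H\|_2\le L$ and $1\le z\le1/\varepsilon$. Assume that $z=1$ or $\mu\ge\varepsilon$. As $p\to\infty$, with high probability:*

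1. *if $a(z)/z^2\le\mu-\varepsilon$, then $\rho(T)\le z-\delta$;*
2. *if $a(z)/z^2\ge\mu+\varepsilon$, then $\sum_i\log^+(|\lambda_i(T)|/z)\ge\delta p$, and in particular $\rho(T)\ge ze^{\delta}$.*

At $z=1$ the threshold is $\|H\|_F^2=p-k$. Here is a heuristic for this value. The matrix $T$ has eigenvalue $1$ exactly when $N^\dagger H$ has eigenvalue $-1$. The law of $N^\dagger H$ is invariant under left rotations. The single ring theorem [8] then suggests that its spectrum extends to the squared radius
$$k^{-1}\mathbb E\|N^\dagger H\|_F^2=\|H\|_F^2/(p-k-1).$$

This heuristic concerns only the point $1$, and the spectrum of $T$ has no rotational symmetry. The proof in Appendix C supplies the two missing facts. First, a convexity argument shows that, for every $H$, the positive real point is the least stable point of the circle of radius $z$. Second, a lower bound on the characteristic polynomial shows that eigenvalues do cross the circle once this point is unstable.

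## 5 Discussion

**Sampling with a Trained DAE.** The corrupt-and-denoise chain $x_{s+1}=W_I(x_s+a_s)$, with fresh Gaussian noise $a_s$, has covariance proportional to $\sum_{j\le s}W_I^j(W_I^j)^\top$. It converges in law exactly when $\rho(W_I)<1$. The one-pass variance blows up at the single ratio $c=1$, whereas the variance of this chain diverges on the whole window of Theorem 3.5.

**Two Ways to Restore Stability.** Narrowing the bottleneck stabilizes the network by discarding signal, and Theorem 3.2 says how much must be discarded. A skip connection works differently. Its bottleneck selects singular directions of the noise, whose left and right singular vectors are independent. This makes the non-symmetric coupling to a low-rank signal small (Appendix D.4).

**Future Work & Limitations.** Theorem 3.6 is a sufficient condition, and we do not find the threshold of the skip-connected model for $r\asymp n$. That theorem also concerns plain iteration only: with fresh noise at each step, the eigenvalue $1$ produces a random walk. We have not treated a binding bottleneck when $d<n$, non-Gaussian noise, or unbounded singular values. All results are asymptotic, and we report no experiments.

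## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023. arXiv:2108.06312.

[2] Y. Bengio, L. Yao, G. Alain, P. Vincent. Generalized denoising auto-encoders as generative models. *NeurIPS*, 2013.

[3] G. Ben Arous, P. Bourgade, B. McKenna. Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.*, 2022.

[4] C. Bordenave, D. Chafaï, D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. arXiv:2012.05602.

[5] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[6] U. Cohen. Eigenvalue spectrum support of paired random matrices with pseudo-inverse. arXiv:2506.21244.

[7] N. Cook, A. Guionnet, J. Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. arXiv:2008.08833.

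[8] A. Guionnet, M. Krishnapur, O. Zeitouni. The single ring theorem. *Ann. of Math.*, 2011.

[9] R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483.

[10] J. Ham, M. Fleissner, D. Ghoshdastidar. Impact of bottleneck layers and skip connections on the generalization of linear denoising autoencoders. arXiv:2505.24668.

[11] Y. Jiang, C. Pehlevan. Associative memory in iterated overparameterized sigmoid autoencoders. arXiv:2006.16540.

[12] C. Kausik, K. Srivastava, R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297.

[13] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

[14] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.

[15] S. Mohanty, A. Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471.

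[16] L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, S. Sodin. Randomly initialized autoencoders: fixed points and edge-of-chaos. arXiv:2608.14638.

[17] A. Radhakrishnan, K. Yang, M. Belkin, C. Uhler. Memorization in overparameterized autoencoders. arXiv:1810.10333.

[18] E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*, 1936.

[19] E. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, W. Yin. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.

[20] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

[21] R. Sonthalia, R. R. Nadakuditi. Training data size induced double descent for denoising feedforward neural networks and the role of training noise. *TMLR*, 2023.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

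# Appendix

Appendix A discusses related work and Appendix B lists the tools we use. Appendix C proves Theorem 4.1. Appendix D derives the results of Section 3.

## A Related Works

**Iterated Autoencoders.** Attractors of trained nonlinear autoencoders are studied through Jacobian eigenvalues in [11, 17]. Stability at random initialization is studied in [16]. The instability found here has a different source, namely fitting a finite sample of input noise.

**Spectral Radii and Determinants.** Upper bounds on spectral radii via characteristic polynomials appear in [4]. Mohanty and Rajaraman [15] obtain such bounds from Jensen's formula and a second moment. We use the same two ingredients for a *lower* bound, which requires showing that the second moment reflects typical behavior. For that step we borrow the concentration of regularized log-determinants, as in [3], and the use of the Carbery–Wright inequality for quadratic expressions in Gaussian matrices, as in [7]. Our upper bound combines [1] with a Fock space factorization of the kind used by Haagerup and by Lehner [13]. The moment argument in Appendix D.4 adapts the random-direction device of [20].

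## B Notation and Background

We write $\|\cdot\|$ for the operator norm, $\sigma_i(Y)$ for singular values in decreasing order, and $\log^\pm x=\max(\pm\log x,0)$. For complex matrices, $\top$ is the transpose and $*$ the adjoint. Constants may change from line to line.

**(B1) Intrinsic freeness** [1, Theorem 2.1 in the arXiv version]. Let $Y=Y_0+\sum_e\omega_eY_e$, with $D\times D$ self-adjoint coefficients and independent standard Gaussians $\omega_e$. Let $Y_{\rm free}=Y_0\otimes1+\sum_eY_e\otimes s_e$, with free semicirculars $s_e$. Put $\sigma^2=\|\sum_eY_e^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ lies within $C\big(\sqrt{v\sigma}(\log D)^{3/4}+vt\big)$ of the spectrum of $Y_{\rm free}$.

**(B2) Carbery–Wright** [5]. A nonzero polynomial $q\ge0$ of degree at most four in standard Gaussians satisfies $\mathbb P(q\le t\,\mathbb Eq)\le Ct^{1/4}$. Together with Markov's inequality, this gives $\mathbb E\log^2(q/\mathbb Eq)\le C$.

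**(B3) Remez** [18]. Suppose a real polynomial of degree at most $D$ is bounded by $1$ in modulus on a fraction $1-\gamma$ of an interval. Then it is bounded by $\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^D$ on the whole interval.

**(B4) Standard Gaussian estimates** (see [22]).

- If $\Lambda$ is a $b$-Lipschitz function of standard Gaussians, then $\log\mathbb Ee^{2\Lambda}\le2\mathbb E\Lambda+2b^2$.
- The singular values of an $i\times j$ standard Gaussian matrix, $i\geq j$, lie within $\sqrt j+t$ of $\sqrt i$ with probability at least $1-2e^{-t^2/2}$.
- For $t\ge C$, an $i\times j$ block of a $D\times D$ Haar orthogonal matrix has norm at most $t\sqrt{(i+j)/D}$ with probability at least $1-2e^{-\delta t^2(i+j)}$. If $j=o(D)$, its norm is at most $\sqrt{i/D}+o_{\mathbb P}(1)$.

**(B5) Marchenko–Pastur** [14]. Let $x_i\sim\mathcal N(0,\mathbb I_p/p)$ be independent, let $\gamma_i\ge0$ be bounded, and suppose $p^{-1}\sum_i\delta_{\gamma_i}\to\nu$. For $\zeta>0$, the quantity $p^{-1}\operatorname{Tr}(\zeta+\sum_i\gamma_ix_ix_i^\top)^{-1}$ converges in probability to the solution $w>0$ of
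$$\zeta=\frac1w-\int\frac{\gamma}{1+\gamma w}\,d\nu(\gamma).$$

## C Proof of Theorem 4.1

By rotation invariance we may take $H$ diagonal, with $H_{ii}=\sqrt{h_i}$. The case $H=0$ is trivial and is excluded. For $w\in\mathbb C$, define
$$f(w)=\det\big((N+H)^\top(N+wH)\big),\qquad\mathcal L(w)=\begin{pmatrix}-\mathbb I_p&N+wH\\(N+H)^\top&0\end{pmatrix}.$$
Then $|\det\mathcal L(w)|=|f(w)|$ and
$$f(w)=f(1)\det\big(\mathbb I-(1-w)T\big).\tag{5}$$
Eigenvalues of modulus at least $z$ thus correspond to zeros of $f$ in the disc $|1-w|\le1/z$. The leftmost point of this disc is $w_0=1-1/z$.

Both halves of the proof are governed by one $2\times2$ matrix. Suppose $\tau\in\mathbb C$ solves
$$\big\langle(\tau+wh)^{-1}\big\rangle=1.\tag{6}$$
Define
$$G=\big\langle|\tau+wh|^{-2}\big\rangle,\qquad g=\big\langle h|\tau+wh|^{-2}\big\rangle,\qquad\mathcal K=\begin{pmatrix}g&|\tau|^2G-\mu\\G&|w|^2g\end{pmatrix}.$$
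The entries of $\mathcal K$ are nonnegative, since $|\tau|^2G-\mu=p^{-1}\sum_{i\le k}|\tau|^2/|\tau+wh_i|^2$. Its eigenvalues are therefore real, with $\lambda_+\ge|\lambda_-|$. Cauchy–Schwarz gives $G\ge1$. Conjugating (6), and then substituting $|\tau|^2G^2=|1-wg|^2$ into the determinant, gives
$$\tau G+wg=1,\qquad\det(\mathbb I-\mathcal K)=\mu G-|1-w|^2g .\tag{7}$$

### C.1 The Stable Side

Assume $a(z)/z^2\le\mu-\varepsilon$. In particular, $\mu\ge\varepsilon$.

**Lemma C.1** (The Real Point Controls the Disc). *For every $w$ with $|1-w|<1/z$, equation (6) has a solution with*
$$|\tau|\le1,\qquad\min_i\operatorname{Re}(\tau+wh_i)\ge\varepsilon^2,\qquad\rho(\mathcal K)\le1-\varepsilon/2 .$$

*Proof.* We first show that any solution with $g\le1$ satisfies
$$b:=g/G\le a(z).\tag{8}$$
Let $\nu$ be the probability measure giving $h_i$ the weight $(pG)^{-1}|\tau+wh_i|^{-2}$. Its mean is $b>0$, and $\tau+wb=1/G$ by (7). The function $h\mapsto|\tau+wh|^2/(1+\xi h)$ is convex on $[0,\infty)$. By (4) and Jensen's inequality,
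$$w_0=\xi G\int\frac{|\tau+wh|^2}{1+\xi h}\,d\nu\ \ge\ \frac{\xi}{G(1+\xi b)} .$$
Using $g\le1$, we obtain
$$|\tau|G=|1-gw|\le1-g+g/z=1-gw_0\le\frac1{1+\xi b}.\tag{9}$$

Put $\psi(h)=|\tau+wh|^2/(1+\xi h)^2$. Then (9) says $\psi(0)\le\psi(b)$. In the increasing variable $u=h/(1+\xi h)$ we have $\psi=|\tau+(w-\xi\tau)u|^2$, which is convex. Hence $\psi\le\psi(b)$ on $[0,b]$ and $\psi\ge\psi(b)$ on $[b,\infty)$. Integrating $(h-b)(\psi(h)-\psi(b))\ge0$ against $\nu$ gives $\langle(h-b)(1+\xi h)^{-2}\rangle\ge0$. This is (8).

By (7) and (8), the condition $g\le1$ implies
$$(1-g)(1-|w|^2g)\ge\det(\mathbb I-\mathcal K)\ge G\big(\mu-a(z)/z^2\big)\ge\varepsilon .\tag{10}$$

We now construct a solution with $g<1$. For $w\ne0$, group equal values of $h_i$ in (6) and clear denominators. This gives a monic polynomial in $\tau$, none of whose roots is a pole of (6). At $w=1$ there is a positive root, for which $g<1$ by (7). Follow this root continuously along the segment from $1$ to $w$. By (10), $g$ never reaches $1$, so (10) holds at the endpoint.

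It follows that $g\le1-\varepsilon$ and $|w|^2g\le1-\varepsilon$, and hence $|w|g\le1-\varepsilon$. From (9) we get $|\tau|\le1$ and $\mu G\le|\tau|^2G^2\le1$. Since $\operatorname{Re}w>0$,
$$\operatorname{Re}(\tau+wh_i)\ge\operatorname{Re}\tau\ge(1-|w|g)/G\ge\varepsilon^2 .$$
Finally, $\lambda_-\le g<1$ and $(1-\lambda_+)(1-\lambda_-)\ge\varepsilon$. Thus $\lambda_+<1$, so $1-\lambda_-\le2$ and $\lambda_+\le1-\varepsilon/2$. $\square$

*Proof of Theorem 4.1(1).* Fix $w$ and $\tau$ as in Lemma C.1. Write
$$\mathcal L(w)=\mathbb E\mathcal L(w)+\sum_e\sqrt p\,N_e\,E_e,$$
where, for $e=(i,j)$, the matrix $E_e$ has entries $p^{-1/2}$ at positions $(i,p+j)$ and $(p+j,i)$. The map $\mathcal S(Y)=\sum_eE_eYE_e$ differs by at most $\|Y\|/p$ in norm from
$$\mathcal S_0(Y)=p^{-1}\operatorname{diag}\big((\operatorname{Tr}Y_{22})\mathbb I_p,\ (\operatorname{Tr}Y_{11})\mathbb I_k\big).$$
Define $M$ by
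$$M^{-1}=\begin{pmatrix}-(\tau/\mu)\mathbb I_p&wH\\H^\top&\mu\mathbb I_k\end{pmatrix}.$$
For $i\le k$, the block of $M$ on the indices $(i,p+i)$ is
$$\frac1{\tau+wh_i}\begin{pmatrix}-\mu&w\sqrt{h_i}\\\sqrt{h_i}&\tau/\mu\end{pmatrix}.$$
Its remaining diagonal entries equal $-\mu/\tau$. Hence $\|M\|\le C$, and (6) gives $M^{-1}+\mathcal S_0(M)=\mathbb E\mathcal L(w)$.

Realize the semicirculars on the full Fock space as $s_e=\ell_e+\ell_e^*$, where $\ell_e^*\ell_{e'}=\mathbf 1_{e=e'}$. Put $\mathcal C=\sum_eE_e\otimes\ell_e$. Then $\mathcal C^*Y\mathcal C=\mathcal S(Y)$ for every matrix $Y$, and $\|\mathcal C\|=1$. Therefore
$$(1+\mathcal C^*M)M^{-1}(1+M\mathcal C)=M^{-1}+\mathcal S(M)+\mathcal C+\mathcal C^*=\mathcal L_{\rm free}(w)+O(1/p).\tag{11}$$

To invert the outer factors, note that
$$\|(\mathcal C^*M)^j\|^2=\|\Psi^j(\mathbb I)\|,\qquad\|(M\mathcal C)^j\|^2=\|\Phi^j(\mathbb I)\|,$$
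where $\Psi(Y)=\mathcal S(MYM^*)$ and $\Phi(Y)=\mathcal S(M^*YM)$. For fixed $j$, replacing $\mathcal S$ by $\mathcal S_0$ changes these norms by $O(1/p)$. After this replacement, $\Psi$ acts on matrices $\operatorname{diag}(x\mathbb I_p,y\mathbb I_k)$ through
$$\begin{pmatrix}g&(|\tau|^2G-\mu)/\mu^2\\\mu^2G&|w|^2g\end{pmatrix},$$
and $\Phi$ acts through the same matrix with its diagonal entries exchanged. Both matrices have bounded entries and the same eigenvalues as $\mathcal K$. So for some $j=j(L,\varepsilon)$ and all large $p$, both $(\mathcal C^*M)^j$ and $(M\mathcal C)^j$ have norm at most $1/2$. Neumann series and (11) now show that $\mathcal L_{\rm free}(w)$ is invertible, with inverse of norm at most $C$.

Apply (B1) to the self-adjoint dilation of $\mathcal L(w)$, for which $\sigma=1$ and $v=2/\sqrt p$. It gives $\sigma_{\min}(\mathcal L(w))\ge1/(2C)$ with high probability. This singular value is $L$-Lipschitz in $w$. A union bound over a net of constant size therefore shows that $f$ has no zero in $|1-w|\le1/z+\delta$. The claim follows from (5). $\square$

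### C.2 The Unstable Side

Assume $a(z)/z^2\ge\mu+\varepsilon$. The weights in (4) decrease in $h$, so $\varepsilon\le a(z)\le\langle h\rangle\le L^2k/p$. Thus $k\asymp p$. We first show that the second moment of $f$ is exponentially large, and then transfer this to $\log|f|$.

**Lemma C.2** (Excess of the Second Moment). *For large $p$,*
$$\frac1{4\pi}\int_0^{2\pi}\log\mathbb E\big|f(1-e^{i\theta}/z)\big|^2\,d\theta\ \ge\ \log\mathbb Ef(1)+\delta p .$$

*Proof.* **Step 1: the mean.** Distinct minors of $N$ are orthogonal in $L^2$, and a minor of size $j$ has second moment $j!/p^j$. Let $e_j$ denote the sum of the principal minors of size $j$. For deterministic $Y_1,Y_2$, the Cauchy–Binet formula then gives
$$\begin{aligned}\mathbb E\det\big((N+Y_1)^\top(N+Y_2)\big)&=\sum_{j=0}^k\frac{(p-j)!}{(p-k)!\,p^{k-j}}\,e_j(Y_1^\top Y_2)\\&=\frac{p^{p-k+1}}{(p-k)!}\int_0^\infty e^{-pt}\det(t\mathbb I_p+Y_2Y_1^\top)\,dt .\end{aligned}\tag{12}$$
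In particular, $\mathbb Ef(w)$ is a constant multiple of $\int e^{-pt}q_w(t)\,dt$, where $q_w(t)=\prod_{i\le p}(t+wh_i)$. It has nonnegative coefficients as a polynomial in $w$. For $w\ge0$ we have $\partial_wq_w\le L^2\partial_tq_w$, so integration by parts gives $\frac{d}{dw}\log\mathbb Ef(w)\le L^2p$. Hence, for complex $w$,
$$|\mathbb Ef(w)|\le\mathbb Ef(|w|)\le e^{L^2p|w-w_0|}\,\mathbb Ef(w_0).\tag{13}$$

**Step 2: the second moment at $w_0$.** We claim that
$$\mathbb Ef(w_0)^2\ge e^{\delta p}\big(\mathbb Ef(w_0)\big)^2.\tag{14}$$
At $w=w_0$, equation (6) has the solution $\tau_0=\langle(1+\xi h)^{-1}\rangle\in[\varepsilon,1]$, for which $g/G=a(z)$. By (7), $\det(\mathbb I-\mathcal K)\le-\varepsilon$. Since $\mathcal K$ is bounded, $\rho(\mathcal K)\ge1+\delta$.

Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-pt}q_{w_0}(t)=e^{p\varphi(t)}$. The function $\varphi$ is concave and $\varphi'(\tau_0)=0$. On $[\tau_0/2,2]$, the function $-\varphi''$ lies between two positive constants. Thus $\pi(|t-\tau_0|\le\gamma)\ge1/2$ for any fixed $\gamma>0$ and large $p$.

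Let $F(Y)$ be the mean of $f(w_0)$ when $N$ is replaced by $N+Y$. For a set $\mathcal E$ of entries, let $F_{\mathcal E}$ be the coefficient of $\prod_{e\in\mathcal E}Y_e$ in $F(Y)/F(0)$. The products $\prod_{e\in\mathcal E}\sqrt pN_e$ are orthonormal. Gaussian integration by parts and Bessel's inequality give
$$\frac{\mathbb Ef(w_0)^2}{(\mathbb Ef(w_0))^2}\ge\sum_{\mathcal E}p^{-|\mathcal E|}F_{\mathcal E}^2 .\tag{15}$$
By (12) and a Schur complement,
$$\frac{F(Y)}{F(0)}=\int\det(\mathbb I+M_t\mathcal Y)\,d\pi(t),\qquad\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad M_t=\begin{pmatrix}-t\mathbb I_p&w_0H\\H^\top&\mathbb I_k\end{pmatrix}^{-1}.$$

Group the indices into $p$ *sites*. Site $i$ consists of the *row index* $i$ and, if $i\le k$, the *column index* $p+i$. The matrix $M_t$ is block diagonal over sites, with blocks
$$\frac1{t+w_0h_i}\begin{pmatrix}-1&w_0\sqrt{h_i}\\\sqrt{h_i}&t\end{pmatrix},$$
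where only the upper left entry is present for $i>k$. View $Y_{ii'}$ as an edge joining the row index of site $i$ to the column index of site $i'$.

In (15), keep only those $\mathcal E$ that form a single cycle through $j$ distinct sites, where $j=2\lfloor\gamma p/2\rfloor$. Expand the determinant as $\exp\operatorname{Tr}\log(\mathbb I+M_t\mathcal Y)$. No nonempty proper subset of $\mathcal E$ forms a closed trail. So the coefficient of $\prod_{e\in\mathcal E}Y_e$ is
$$(-1)^{j-1}\big(\omega_+(t)+\omega_-(t)\big).$$
Here $\omega_\pm$ correspond to the two directions of traversal. Each is the product, over sites, of the entry of $M_t$ from the index of arrival to the index of departure. A negative factor occurs exactly at the sites where both edges meet the row index. This set of sites depends on neither the direction nor $t$, so nothing cancels, and
$$F_{\mathcal E}^2\ge\frac14\sum_\pm\min_{|t-\tau_0|\le\gamma}\omega_\pm(t)^2 .$$

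A directed cycle with a marked start is specified by its sequence of sites and the type of arrival, column or row, at each site. The departure type at a site is opposite to the arrival type at the next one. Fix two consecutive arrival types, and sum $p^{-1}$ times the corresponding squared entry of $M_{\tau_0}$ over all sites. With types ordered as (column, row), the four results are exactly the entries of $\mathcal K$.

Excluding the sites already used, and minimizing over $|t-\tau_0|\le\gamma$, lowers each such sum by at most $C\gamma$. Let $\mathcal K_-$ have entries $\max(\mathcal K_{ab}-C\gamma,0)$. The right side of (15) is then at least $\operatorname{Tr}(\mathcal K_-^j)/(4j)$. As $j$ is even, this is at least $\rho(\mathcal K_-)^j/(4j)$. Choosing $\gamma$ small proves (14).

**Step 3: from a point to an arc.** Keep the $\delta$ of (14). Parametrize the circle by $w_s=1-z^{-1}\frac{1-is}{1+is}$ for real $s$, so that $|w_s-w_0|\le2|s|$. The function $(1+s^2)^k\,\mathbb E|f(w_s)|^2$ is a real polynomial of degree at most $2k$. By (B3), on a fixed positive fraction of any interval $[0,s_0]$, it is at least $e^{-\delta p/4}$ times its value at $0$.

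Take $s_0$ to be a small constant. By (13) and (14), the ratio $\mathbb E|f|^2/|\mathbb Ef|^2$ is then at least $e^{\delta p/2}$ on a subset of the circle whose angular measure is bounded below. The ratio is at least $1$ everywhere else. By subharmonicity, the mean of $\log|\mathbb Ef|$ over the circle is at least $\log\mathbb Ef(1)$. The lemma follows. $\square$

**Lemma C.3** (A Lower Bound from the Top Degree). *Let $N_1\in\mathbb R^{p\times j}$ have independent $\mathcal N(0,1/p)$ entries. Let $R,Y_1,Y_2$ be fixed complex matrices, and let $V\in\mathbb C^{p\times j}$ have rank $j$. Then*
$$\Big(\mathbb E\big|\det\big((N_1+Y_1)^\top R(N_1+Y_2)\big)\big|^2\Big)^{1/2}\ge\frac{j!}{p^j}\cdot\frac{|\det(V^\top RV)|}{\det(V^*V)} .$$

*Proof.* The ratio on the right depends only on the range of $V$, so assume $V^*V=\mathbb I$. If a polynomial in real standard Gaussians has top-degree part $\sum_\beta b_\beta x^\beta$, its Hermite expansion shows that its second moment is at least $\sum_\beta|b_\beta|^2\beta!$. This sum is the second moment of the top-degree part evaluated at standard *complex* Gaussians. The second moment in the lemma is therefore at least $p^{-2j}\mathbb E|\det(\Omega^\top R\Omega)|^2$, with $\Omega$ standard complex Gaussian.

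Averaging this holomorphic polynomial over $(\mathbb I-VV^*)\Omega$ yields $\det(V^*\Omega)^2\det(V^\top RV)$. Conclude by Jensen's inequality and $\mathbb E|\det(V^*\Omega)|^4\ge(j!)^2$. $\square$

Put $l=\lfloor p/\sqrt{\log p}\rfloor$. Let $f_0$ and $\mathcal L_0$ be defined like $f$ and $\mathcal L$, after deleting the last $2l$ columns of $N$ and $H$.

**Lemma C.4** (The Second Moment Is Typical). *Uniformly in $|w|\le2$,*
$$\operatorname{Var}\log|f(w)|\le Cp,\qquad\mathbb E\log|f(w)|\ge\tfrac12\log\mathbb E|f_0(w)|^2-o(p).$$

*Proof.* **Step 1: one column at a time.** As a function of any one column of $N$, $|f|^2$ is a nonnegative polynomial of degree at most four. So (B2) and the Efron–Stein inequality give the variance bound. Applying (B2) to successive conditional expectations gives
$$\Big\|\log|f|^2-\log\mathbb E\big[|f|^2\,\big|\,\text{all but the last }j\text{ columns}\big]\Big\|_{L^2}\le Cj .\tag{16}$$
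The same holds for $f_0$. Lemma C.3, with $R=\mathbb I$ and real $V$, gives $\mathbb E|f_0|^2\ge e^{-2p}$. Hence
$$\big\|\log^-|f_0|\big\|_{L^2}\le Cp.\tag{17}$$

**Step 2: the deleted columns compensate for small singular values.** Write $N+H=(B_0,B_1)$ and $N+wH=(B_0',B_1')$, where the second blocks have $2l$ columns. Put
$$J=B_0^\top B_0',\qquad R=\mathbb I-B_0'J^{-1}B_0^\top .$$
Then $f=f_0\det(B_1^\top RB_1')$. Define $\Delta(Y)=\prod_{i\le l}\max(1,\sigma_i(Y))$. This is the largest norm of an exterior power of $Y$ of order at most $l$, so it is submultiplicative.

Let $\Pi$ be the real orthogonal projection onto $\ker B_0^\top$, a space of dimension at least $2l$. We have $\Pi R=R$ and $R\Pi=\Pi$. Thus $K=R-\Pi$ satisfies $K=\Pi K(\mathbb I-\Pi)$.

Choose a real $p\times2l$ matrix $V_1$ with orthonormal columns in $\ker B_0^\top$. Require its range to contain the real and imaginary parts of the leading $\min(l,\operatorname{rank}K)$ left singular vectors of $K$. Take the polar decomposition $V_1^\top K=SV_2^*$. Here $S\succeq0$ has the same $l$ largest singular values as $K$, and $V_2$ is a partial isometry with $\Pi V_2=0$. For $V=V_1+V_2$, we obtain
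$$V^\top RV=\mathbb I+S,\qquad V^*V\preceq2\mathbb I .$$
Since $\sigma_i(\mathbb I-R)\le1+\sigma_i(K)$, we have $\det(\mathbb I+S)\ge\Delta(\mathbb I-R)$. Apply Lemma C.3 conditionally on the retained columns, and then (16) with $j=2l$. As $l\log(p/l)=o(p)$, this gives
$$\mathbb E\log|f|\ge\mathbb E\log\big(|f_0|\,\Delta(\mathbb I-R)\big)-o(p).\tag{18}$$

**Step 3: passing to $\mathcal L_0^{-1}$.** We have
$$\mathcal L_0=\begin{pmatrix}\mathbb I&0\\-B_0^\top&\mathbb I\end{pmatrix}\begin{pmatrix}-\mathbb I&0\\0&J\end{pmatrix}\begin{pmatrix}\mathbb I&-B_0'\\0&\mathbb I\end{pmatrix},\qquad J^{-1}=(B_0')^\dagger(\mathbb I-R)(B_0^\top)^\dagger .$$
Therefore
$$\Delta(\mathcal L_0^{-1})\le(1+\|B_0\|)^l(1+\|B_0'\|)^l\,\Delta(B_0^\dagger)\,\Delta\big((B_0')^\dagger\big)\,\Delta(\mathbb I-R).$$
The first two factors have expected logarithm $O(l)$.

For the next two, recall that $\|(B_0')^\dagger\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. The Hermitian projection $\Pi'$ off such a span has rank at least $2l$. Its real part satisfies $\operatorname{Re}\Pi'\succeq\Pi'/2$, so it has at least $2l$ eigenvalues of size at least $1/2$. Each squared distance therefore stochastically dominates $\chi^2_{2l}/(2p)$, and $\mathbb E\|(B_0')^\dagger\|_F^2\le Cp^2/l$. The same bound holds for $B_0$.

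By the AM–GM inequality, $\Delta(Y)\le(1+\|Y\|_F^2/l)^{l/2}$. These two factors thus have expected logarithm $O(l\log(p/l))$. So (18) yields
$$\mathbb E\log|f|\ge\mathbb E\,\Xi-o(p),\qquad\Xi:=\log\big(|f_0|\,\Delta(\mathcal L_0^{-1})\big).\tag{19}$$

**Step 4: regularization.** Put $\beta=p^{-1/4}$ and
$$\Lambda=\sum_i\log\max(\sigma_i(\mathcal L_0),\beta),\qquad\Theta=\sum_i\log^-\sigma_i(\mathcal L_0).$$
If at most $l$ singular values are below $\beta$, then $\Xi\ge\Lambda$. Otherwise $\Theta\ge l\log(1/\beta)$, and we use $\Xi\ge\log|f_0|\ge\Lambda-\Theta$. In both cases,
$$\Xi\ge\Lambda-\frac{\Theta^2}{l\log(1/\beta)} .$$
Since $\Theta\le\|\mathcal L_0\|_F^2+\log^-|f_0|$, the bound (17) gives $\mathbb E\Theta^2\le Cp^2$. Hence $\mathbb E\Xi\ge\mathbb E\Lambda-Cp/\sqrt{\log p}$.

By the Hoffman–Wielandt inequality for singular values, $\Lambda$ is $(2/\beta)$-Lipschitz in $\sqrt pN$. Also $|f_0|\le e^\Lambda$. By (B4),
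$$\tfrac12\log\mathbb E|f_0|^2\le\mathbb E\Lambda+4\sqrt p .$$
Together with (19), this proves the lemma. $\square$

*Proof of Theorem 4.1(2).* By (5) and Jensen's formula,
$$\Sigma:=\sum_i\log^+\frac{|\lambda_i(T)|}{z}=\frac1{2\pi}\int_0^{2\pi}\log\big|f(1-e^{i\theta}/z)\big|\,d\theta-\log f(1).$$
Since $f(1)\le f_0(1)\|N+H\|^{4l}$, we have $\mathbb E\log f(1)\le\log\mathbb Ef_0(1)+o(p)$.

Deleting $2l$ columns changes $\mu$ and $a(z)$ by $o(1)$. This is immediate for $z=1$. For $\mu\ge\varepsilon$ it holds because $\xi\le1/\varepsilon$ and the left side of the first equation in (4) has derivative at least $\varepsilon$. So Lemma C.2 applies to $f_0$, with $\varepsilon/2$ in place of $\varepsilon$.

Combining it with Lemma C.4 gives $\mathbb E\Sigma\ge\delta p-o(p)$. Lemma C.4 and Minkowski's inequality give $\operatorname{Var}\Sigma\le Cp$. Chebyshev's inequality completes the proof. $\square$

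## D Proofs for Section 3

Rescaling $X$ and $A$ together leaves (1) unchanged, so we set $\eta=1$.

### D.1 Proof of Theorem 3.2

Write $P_I(X)=U_ID_IV_I^\top$, and complete the vectors $v_i$ to an orthonormal basis of $\mathbb R^n$. Let the columns of $Q\in\mathbb R^{d\times p}$ be an orthonormal basis of the orthogonal complement of $\{Zv_j:j\notin I\}$. Put $P=QQ^\top$. Since $Z$ has full column rank almost surely, the partitioned least squares formula gives
$$V_I^\top Z^\dagger=(Q^\top ZV_I)^\dagger Q^\top .\tag{20}$$
The nonzero eigenvalues of $W_I$ are therefore those of $(H+N)^\dagger H$, where
$$H=\sqrt{d/p}\;Q^\top U_ID_I,\qquad N=\sqrt{d/p}\;Q^\top AV_I .\tag{21}$$
As $AV_I$ is independent of $Q$, the matrix $N$ is independent of $H$ and has independent $\mathcal N(0,1/p)$ entries. Here $\mu=(d-n)/p$.

Let $\mathcal F$ be the orthogonal complement of $\{u_j:j\in[r]\setminus I\}$, and let $P_{\mathcal F}$ be the projection onto it. Its dimension is $d'=d-r+k\ge\max(\varepsilon d,p)$. Define
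$$\hat t=\frac{d}{p\,d'}\operatorname{Tr}(PP_{\mathcal F})\in[0,1/\varepsilon].$$

**Lemma D.1** (The Effective Signal). *With high probability, $\|H\|\le C$. Moreover, $\hat t=t_I+o_{\mathbb P}(1)$ and $\|H\|_F^2=\kappa_I+o_{\mathbb P}(p)$.*

*Proof.* The law of $P$ is invariant under rotations of $\mathcal F$, and $\mathcal F$ contains the columns of $U_I$. So (B4) gives $\|Q^\top U_I\|\le C\sqrt{p/d}$ with high probability, which bounds $\|H\|$.

For $u$ uniform on the unit sphere of $\mathcal F$, the variable $u^\top Pu$ has conditional mean $p\hat t/d$ and conditional variance at most $2p/d'^2$. By invariance,
$$\frac dp\,u_i^\top Pu_i=\hat t+O_{L^2}(p^{-1/2})\qquad(i\in I).\tag{22}$$

Now let $j\in[r]\setminus I$. Define $P_j$ like $P$, but without the vector $Zv_j$. Then $P_j-P$ is a projection of rank one, and the law of $P_j$ is invariant under rotations of $\mathcal F\oplus\mathbb Ru_j$. The same argument gives
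$$t_j:=\frac dp\,u_j^\top P_ju_j=\hat t+O_{L^2}(p^{-1/2}).$$
The projection $P$ is obtained from $P_j$ by removing the direction $P_j(\alpha_ju_j+Av_j)$. Split this vector into its component along $P_ju_j$ and its $p$ orthogonal components. This gives
$$\frac dp\,u_j^\top Pu_j=t_j\,\frac{\chi_p^2/p}{\chi_p^2/p+(\alpha_j\sqrt{t_j}+\omega/\sqrt p)^2},$$
where $\omega\sim\mathcal N(0,1)$ and $\chi^2_p$ are independent of $P_j$. The difference between this quantity and $\hat t/(1+\alpha_j^2\hat t)$ tends to zero in probability and is bounded in $L^2$, uniformly in $j$. It therefore tends to zero in $L^1$, uniformly in $j$.

The identity $\operatorname{Tr}P=p$ now reads
$$1=\frac{d'}d\,\hat t+\frac1d\sum_{j\in[r]\setminus I}\frac{\hat t}{1+\alpha_j^2\hat t}+o_{\mathbb P}(1).$$
This is the first equation in (2), whose left side has derivative at least $\varepsilon$. Hence $\hat t=t_I+o_{\mathbb P}(1)$. Summing (22) with weights $\alpha_i^2$ gives the last claim. $\square$

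By the lemma, $\mu-a(1)=(d-n-\kappa_I)/p+o_{\mathbb P}(1)$. Theorem 3.2 follows from Theorem 4.1 at $z=1$, applied conditionally on $H$. $\square$

### D.2 Proof of Theorem 3.4

Here $p\asymp k=o(d)$, and $\mu$ is bounded below. It suffices to argue along subsequences on which $\mu$ converges and $p^{-1}\sum_{i\in I}\delta_{\alpha_i^2}\to\nu$.

Since $t_I\to1$ and $d'/d\to1$, Lemma D.1 gives $\operatorname{Tr}(PP_{\mathcal F})=p-o_{\mathbb P}(p)$. Let $\Omega$ be an independent $d\times k$ standard Gaussian matrix. By invariance, replacing $U_I$ in (21) by $P_{\mathcal F}\Omega(\Omega^\top P_{\mathcal F}\Omega)^{-1/2}$ does not change the law of $H^\top H$. We have $\|\Omega^\top P_{\mathcal F}\Omega/d-\mathbb I\|=o_{\mathbb P}(1)$ and
$$\mathbb E\big[\|Q^\top(\mathbb I-P_{\mathcal F})\Omega\|_F^2\,\big|\,Q\big]=k\big(p-\operatorname{Tr}(PP_{\mathcal F})\big)=o_{\mathbb P}(p^2).$$
Therefore $\|H-p^{-1/2}Q^\top\Omega D_I\|_F^2=o_{\mathbb P}(p)$. The matrix $Q^\top\Omega$ is standard Gaussian, so the empirical law of the $h_i$ converges to the law described in (B5).

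Fix $z>1$ and put $\zeta=1/\xi$. Then (4) says $w:=\langle(\zeta+h)^{-1}\rangle=1-1/z$ and $a(z)=-w\,\frac{d\zeta}{dw}-\zeta$. Stieltjes transforms converge locally uniformly together with their derivatives. Differentiating the equation in (B5) therefore gives, in probability,
$$\frac{a(z)}{z^2}\longrightarrow\frac1{z^2}\int\frac{\gamma\,d\nu(\gamma)}{(1+\gamma w)^2}=\int\frac{\gamma\,d\nu(\gamma)}{(z+(z-1)\gamma)^2}.$$
The limit is continuous and strictly decreasing in $z$, tends to zero, and exceeds $\lim\mu$ at $z=1$. It equals $\lim\mu$ at exactly one point, which is $\lim\rho_*$. Apply Theorem 4.1 at fixed values of $z$ on either side of this point. $\square$

### D.3 Proof of Theorem 3.5

If $d\ge n$, the nonzero eigenvalues of $XZ^\dagger$ are those of $Z^\dagger X$. This is the reduced model with $(p,k)=(d,n)$ and $H=X$. If $d<n$, then $(XZ^\dagger)^\top=(Z^\top)^\dagger X^\top$ is the reduced model with $(p,k)=(n,d)$ and $H=\sqrt c\,X^\top$. In both cases $\|H\|_F^2=k\cdot\mathrm{SNR}$, so
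$$\mu-a(1)=\frac kp\Big(\max(c,1/c)-1-\mathrm{SNR}\Big).$$
Since $k/p\ge\varepsilon$, Theorem 4.1 at $z=1$ applies. $\square$

### D.4 Proof of Theorem 3.6

Write $X=UDV^\top$ for the reduced singular value decomposition. Put $m=d-n$ and $T_X=U^\top XZ^\dagger U$.

**Lemma D.2** (Size of the Signal Block). $\|T_X\|=O_{\mathbb P}\big((m+r)/(m+1)\big)$.

*Proof.* Use (20) and (21) with index set $[r]$, so that $p=m+r$. With $B=H+N$,
$$T_X=DB^\dagger\sqrt{d/p}\;Q^\top U .$$
By (B4), $\sqrt{d/p}\,\|Q^\top U\|=O_{\mathbb P}(1)$. It remains to bound $\|B^\dagger\|$.

For a fixed unit vector $x\in\mathbb R^r$, the quantity $\|x^\top B^\dagger\|^{-1}$ is the distance from $Bx$ to $B(x^\perp)$. It stochastically dominates $\chi_{m+1}/\sqrt p$. Now take $x$ uniform on the sphere. We have $\|x^\top B^\dagger\|\ge\|B^\dagger\|\,|x^\top y|$, where $y$ is the top left singular vector of $B^\dagger$. With $q=(m+1)/2$, the Gamma function formulas for these moments give
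$$\big(\mathbb E\|B^\dagger\|^q\big)^{1/q}\le\frac{\sqrt p\,(\mathbb E\chi_{m+1}^{-q})^{1/q}}{(\mathbb E|x_1|^q)^{1/q}}\le C\sqrt{\frac p{m+1}}\sqrt{\frac{r+q}q}\le\frac{Cp}{m+1}.$$
Since $q\ge1/2$, Markov's inequality finishes the proof. $\square$

*Proof of Theorem 3.6.* Write $P_I(A)=U_ASV_A^\top$, with $S$ of size $k\times k$. The three factors can be taken independent, with $U_A$ and $V_A$ Haar distributed. Condition (3) forces $r=o(n)$. By (B4), with high probability,
$$\|Z\|\le C,\qquad\|S^{-1}\|\le C,\qquad\|V^\top V_A\|^2\le1-\varepsilon/2 .\tag{23}$$
For the second bound, use interlacing to compare $A$ with its first $\lfloor(1-\varepsilon)n\rfloor$ columns.

**Reduction to an $r\times r$ matrix.** In an orthonormal basis extending $U_A$, the map $\mathbb I+W_I^{\rm sc}$ is block upper triangular. Its diagonal blocks are $\mathbb I_{d-k}$ and
$$T^{\rm sc}=U_A^\top(\mathbb I-AZ^\dagger)U_A=U_A^\top(\mathbb I-ZZ^\dagger+XZ^\dagger)U_A .$$
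Both claims follow once we show $\rho(T^{\rm sc})\le1-\delta$.

Put $\Gamma=DV^\top V_AS^{-1}$ and $R=U^\top(\mathbb I-ZZ^\dagger)U$. Since $U_A=AV_AS^{-1}=ZV_AS^{-1}-U\Gamma$, we obtain
$$U_A^\top(\mathbb I-ZZ^\dagger)U_A=\Gamma^\top R\,\Gamma,\qquad XZ^\dagger U_A=U(\mathbb I-T_X)\Gamma .$$
Both terms of $T^{\rm sc}$ thus end in the factor $\Gamma$. Moving it to the front, the nonzero eigenvalues of $T^{\rm sc}$ are those of
$$\Gamma\Gamma^\top R+\Gamma U_A^\top U(\mathbb I-T_X).\tag{24}$$

**The first term has decaying powers.** Let $y=U_Ax$ be a unit vector. By (23),
$$\|ZZ^\dagger y\|\ge\frac{\|Z^\top y\|}{\|Z\|}\ge\frac{\|(\mathbb I-VV^\top)V_ASx\|}{\|Z\|}\ge\delta .$$
Hence $0\preceq\Gamma^\top R\Gamma\preceq(1-\delta^2)\mathbb I$. As $\|\Gamma\|\le C$ and $\|R\|\le1$,
$$\|(\Gamma\Gamma^\top R)^j\|=\|\Gamma(\Gamma^\top R\Gamma)^{j-1}\Gamma^\top R\|\le C(1-\delta^2)^{j-1}.$$
Fix $j=j(L,\varepsilon)$ making the right side at most $1/4$.

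**The second term vanishes.** Condition on $S$ and $U_A$. The matrix $S^{-1}U_A^\top U$ has rank at most $r$. On its range, $V^\top V_A$ acts as a block of size at most $r\times r$ of an $n\times n$ Haar matrix. By (B4),
$$\|\Gamma U_A^\top U\|=O_{\mathbb P}\big(\sqrt{r/n}\big)\,\|U_A^\top U\|=O_{\mathbb P}\Big(\frac{\sqrt{r(k+r)}}n\Big).$$
By Lemma D.2 and (3), the second term of (24) has norm $o_{\mathbb P}(1)$.

The $j$-th power of (24) therefore has norm at most $1/2$ with high probability. This gives $\rho(T^{\rm sc})\le2^{-1/j}$. $\square$
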